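# Does SGD End Flatter than GD? Conservation Laws, Orthogonal Data, and What Sets the Minimalist Model Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch noise is widely observed to weaken progressive sharpening. In the minimalist model of Yoo, Song and Yun (2025), the explanation is a layer imbalance that every mini-batch flow conserves and that discrete steps slowly change. We ask which nonlinear networks share this mechanism. Consider a tanh or SiLU network of any depth and width, trained with a small step size $\eta$ on at least two linearly independent inputs. We prove that generically the final sharpness of SGD differs from that of GD by a centered Gaussian of order $\sqrt\eta$, so SGD ends flatter with probability tending to $1/2$. There is exactly one exception, where the difference is of order $\eta$ and deterministic: one hidden neuron and orthogonal inputs, which is the nonlinear minimalist model itself. The proof determines all conservation laws of a deep network on a *fixed* dataset. We also show that on almost every dataset the fluctuations of SGD fill every direction of the manifold of minimizers, even with only two training points.

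## 1. Introduction

During gradient descent (GD), the sharpness of the loss typically increases, and it increases less under stochastic gradient descent (SGD) (Cohen et al., 2021). Yoo et al. (2025) explain this effect in a linear network with one neuron per layer. With two layers, the final sharpness is a function of the data and the layer imbalance $C$. Every mini-batch gradient is tangent to the level sets of $C$, so noise changes $C$ only at second order (their Theorem 5.9). In Appendix E, they find a conserved imbalance for one *nonlinear* neuron, assuming orthogonal inputs.

This raises a question about individual runs. *If SGD and GD start from the same point, how likely is SGD to end flatter?* The answer depends on whether the final sharpness is governed by a quantity that all mini-batches conserve. We show that the single neuron and the orthogonal inputs are both necessary for this. Our contributions are as follows:

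- In Section 3, we find all conservation laws of tanh, sigmoid and SiLU networks, for every depth, every width and every set of nonzero inputs of rank at least two. Orthogonal inputs give one imbalance per first-layer neuron. Up to redundant inputs, all other datasets give none.
- In Section 4.1, we show that on almost every dataset the minimizer selected by SGD has Gaussian fluctuations of the largest possible rank.
- In Section 4.2, we show that the comparison of final sharpness is asymptotically a fair coin flip, except in the nonlinear minimalist model.

### 1.1. Related Works

**Conservation Laws.** Marcotte et al. (2023) count conservation laws through the Lie algebra generated by training gradients, and we adopt their method. Later work treats non-homogeneous activations (arXiv:2612.50600), the relation to parameter symmetries (Nguyen and Montúfar, 2026), and invariant manifolds (Zhao et al., 2025). These works study structure shared by *all* datasets, and Galley et al. (2026) study laws shared by all datasets with a given symmetry. Such definitions do not detect the nonlinear imbalance of Yoo et al., which depends on the inputs. In our setting there may be only two gradient fields, so all other directions must come from brackets.

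**Sharpness under SGD.** Pesme et al. (2021) characterize the effect of noise on the minimizer selected in diagonal linear networks. Xu et al. (2026) show that persistent label noise can make SGD sharpen deep linear networks. We consider interpolation, where the noise vanishes at the minimizer. Our central limit theorem is a routine use of the gradient flow limit map, as in Katzenberger (1991) and Li et al. (2022). Our contribution is to determine when its variance is nonzero.

**Techniques.** Fefferman (1994) used accumulating complex poles to identify tanh networks. We use them to separate vector fields, together with a Noetherian bound on zeros in the style of Bautin. Separating subsystems by their speeds is an idea from ensemble control (Li and Khaneja, 2009).

## 2. Problem Setup

**Model.** We consider a fully connected network of depth $D\ge2$ without biases:
$$a^0=x,\qquad s^l=W_la^{l-1},\qquad a^l=h(s^l),\qquad f(x;\theta)=s^D .$$
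Here $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $n_0=d$, $n_D=1$, and $\theta=(W_1,\dots,W_D)\in\mathbb R^p$. We write $u_k$ for row $k$ of $W_1$, and $\delta^l_k=\partial f/\partial s^l_k$.

**Assumption 2.1 (Activation).** The function $h$ is meromorphic on $\mathbb C$, real and finite on $\mathbb R$, has infinitely many poles, and satisfies $h'(0)\ne0$.

This covers tanh, sigmoid and SiLU. We set $\psi=h/h'$.

**Task.** The inputs $x_1,\dots,x_N$ are the rows of $X$ and are nonzero. Training moves each $u_k$ only within $\mathrm{row}(X)$, so we identify this space with $\mathbb R^d$, and we assume $d\ge2$. Put
$$f_i=f(x_i;\theta),\qquad z_i=f_i-y_i,\qquad L=\frac1{2N}\sum_i z_i^2,\qquad V_i=\nabla f_i .$$
Vector fields act as derivations, so $V_iF=V_i\cdot\nabla F$. Let $K_{ij}=x_i\cdot x_j$ and $\Theta_{ij}=V_i\cdot V_j$.

**Optimizers.** Gradient flow (GF) solves $\dot\theta=-\nabla L$. SGD with step size $\eta$ averages the gradients $z_iV_i$ over a uniformly random set of $B$ indices, drawn independently at each step. GD is the case $B=N$. The mini-batch gradient has covariance $\kappa\Lambda$, where
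$$\kappa=\frac{N-B}{B(N-1)},\qquad \Lambda=\frac1N\sum_i(z_iV_i-\nabla L)(z_iV_i-\nabla L)^\top .$$

**Sharpness.** The nondegenerate minimizers form a manifold $\mathcal M=\{L=0,\ \Theta\succ0\}$ of dimension $p-N$. On $\mathcal M$, the sharpness $S=\lambda_{\max}(\nabla^2L)$ equals $\lambda_{\max}(\Theta)/N$.

## 3. Conservation Laws on a Fixed Dataset

**Definition 3.1 (Conservation Law).** A smooth function $F$ on an open subset of $\mathbb R^p$ is a *conservation law for $X$* if $V_iF=0$ for all $i$.

Such a function is constant along the flow of every mini-batch loss, whatever the labels.

**Definition 3.2 (Neuron Imbalance).** Let $g$ be an antiderivative of $\psi$, defined away from the zeros of $h'$. For orthogonal inputs and $k\le n_1$, put
$$C_k=2\sum_i\frac{g(u_k\cdot x_i)}{K_{ii}}-\sum_qW_2[q,k]^2 .$$

For a single neuron, this is Definition E.3 of Yoo et al. Each $C_k$ is a conservation law, because $\delta^1_k=h'(s^1_k)\sum_qW_2[q,k]\delta^2_q$ gives
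$$V_iC_k=2\psi(s^1_k)\delta^1_k-2h(s^1_k)\sum_qW_2[q,k]\delta^2_q=0,$$
with all terms evaluated at $x_i$.

A repeated input contributes no new field $V_i$. Neither does the negative of an input when $h$ is odd. We call $X$ *reduced* once such inputs are deleted.

**Theorem 3.3 (All conservation laws).** *Let $X$ be reduced. For every depth and all widths:*

1. *If the inputs are not pairwise orthogonal, every conservation law is locally constant.*
2. *If they are pairwise orthogonal, every conservation law $F$ satisfies $dF\in\mathrm{span}(dC_1,\dots,dC_{n_1})$ outside a closed null set. Thus $F$ is a function of the $C_k$ near almost every point.*

A single non-orthogonal pair therefore removes every law. Even for orthogonal inputs, no law involves the layers above $W_2$.

## 4. The Minimizer Selected by SGD

**Assumption 4.1 (Convergence of GF).** The GF trajectory $\theta(t)$ from $\theta_0$ converges to a point $\Phi(\theta_0)\in\mathcal M$.

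Let $\mathcal B$ be the set of such $\theta_0$. We write $\theta_{\rm SGD}$ and $\theta_{\rm GD}$ for the limits of the two algorithms started at $\theta_0$, with $B<N$ for SGD.

### 4.1. Fluctuations of the Parameters

**Proposition 4.2 (Small-step limit).** *The set $\mathcal B$ is open, and $\Phi:\mathcal B\to\mathcal M$ is an analytic submersion. For $\theta_0\in\mathcal B$, both algorithms converge to points of $\mathcal M$ with probability tending to one as $\eta\to0$. Let $\Gamma$ be smooth near $\Phi(\theta_0)$, and put $F=\Gamma\circ\Phi$. Then*
$$\frac{\Gamma(\theta_{\rm SGD})-\Gamma(\theta_{\rm GD})}{\sqrt\eta}\Rightarrow\mathcal N(0,\kappa\sigma_\Gamma^2),\qquad \sigma_\Gamma^2=\frac1N\int_0^\infty\sum_i(z_i\,V_iF)^2(\theta(t))\,dt. \tag{1}$$
*If $F$ is a conservation law, then*
$$\frac{\Gamma(\theta_{\rm SGD})-\Gamma(\theta_{\rm GD})}{\eta}\to\frac\kappa2\int_0^\infty\mathrm{tr}(\Lambda\nabla^2F)(\theta(t))\,dt\quad\text{in probability.} \tag{2}$$

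The proof applies to any analytic model. For the linear minimalist model with $\Gamma=C$, formula (2) is Theorem 5.9 of Yoo et al. summed over the trajectory.

Taking linear $\Gamma$ in (1) gives $(\theta_{\rm SGD}-\theta_{\rm GD})/\sqrt\eta\Rightarrow\mathcal N(0,\kappa\Sigma)$ for a matrix $\Sigma$.

**Theorem 4.3 (Full-rank fluctuations).** *For almost every $X\in\mathbb R^{N\times d}$, almost every $y$ and almost every $\theta_0\in\mathcal B$, the range of $\Sigma$ is the whole tangent space of $\mathcal M$ at $\Phi(\theta_0)$. In particular, $\mathrm{rank}\,\Sigma=p-N$.*

The noise in one step has rank at most $N-1$. With two training points it has rank one, yet training spreads it over all $p-2$ directions of $\mathcal M$, however large the network is.

### 4.2. Fluctuations of the Sharpness

The next theorem requires no genericity of the inputs beyond linear independence.

**Theorem 4.4 (The minimalist model is the only exception).** *Suppose that $h(0)=0$ and that the inputs are linearly independent. For almost every $y$ and almost every $\theta_0\in\mathcal B$:*

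1. *If $D=2$, $n_1=1$ and the inputs are orthogonal, then $(S(\theta_{\rm SGD})-S(\theta_{\rm GD}))/\eta$ converges in probability to a constant.*
2. *In every other case, $(S(\theta_{\rm SGD})-S(\theta_{\rm GD}))/\sqrt\eta\Rightarrow\mathcal N(0,\kappa\sigma_S^2)$ with $\sigma_S>0$. Hence*
$$\lim_{\eta\to0}\ \mathbb P\big[S(\theta_{\rm SGD})<S(\theta_{\rm GD})\big]=\tfrac12 .$$

This does not contradict the batch-size experiments of Yoo et al. A systematic term of order $\kappa\eta$ is still present, and it can dominate at practical step sizes if $\sigma_S$ is small. The theorem shows that it is the leading term only in the minimalist setting.

## 5. Conclusion

We determined the conservation laws of deep networks on a fixed dataset and used them to compare SGD with GD run by run. Adding a neuron, adding a layer or tilting one input turns the deterministic comparison of the nonlinear minimalist model into a fair coin flip as $\eta\to0$. Our results are qualitative and do not cover ReLU or GELU. The size of $\sigma_S$, and hence the step size at which the systematic effect takes over, remains open.

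## A. Technical Details

### A.1. Auxiliary Lemmas and Proofs

**Spans.** The *span* of a family of analytic vector fields on a connected domain is taken with meromorphic coefficients. Membership is decided by the vanishing of minors. So a field belongs to the span as soon as it lies in the pointwise span on a set of positive measure, and it then does so almost everywhere. The span of a Lie algebra is closed under brackets. The span of $\{\mathrm{ad}_A^nY\}_{n\ge0}$ is closed under $\mathrm{ad}_A=[A,\cdot\,]$.

The network extends holomorphically to the set of complex parameters at which no hidden preactivation is a pole. This set contains $\mathbb R^p$. It is connected and has full measure, since it is obtained by removing one proper analytic subset per layer. We may therefore test membership in a span at complex parameters. The same holds when an input is treated as a variable.

**Lemma A.1 (Separation by poles).** *Let $(W,\omega)$ be complex coordinates near a point $P$, where $W$ is a matrix that vanishes at $P$. Let the vector $b(\omega)$ and the scalar $\rho(\omega)$ be holomorphic, with $\rho(P)=0$ and $\rho\not\equiv0$. Put $s=Wb/\rho$ and*
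$$Y=\sum_k\big(h(s_k)R_k+h'(s_k)\tilde R_k\big),$$
*where the fields $R_k,\tilde R_k$ are meromorphic near $P$. Let $A$ be a holomorphic field near $P$. If $((AW)b)_k\ne0$ at $P$, then $R_k$ and $\tilde R_k$ lie in the pointwise span of $\{\mathrm{ad}_A^nY\}_{n\ge0}$ almost everywhere near $P$.*

*Proof.* Take $k=1$. Since $A(P)\ne0$, there are coordinates $(t,\nu)$ centered at $P$ with $A=\partial_t$. Then $\mathrm{ad}_A^nY=\partial_t^nY$. Choose a holomorphic $\Delta\not\equiv0$ that clears the denominators of all $R_k$ and $\tilde R_k$.

*Few zeros.* Let $R$ be $\Delta R_1$ or $\Delta\tilde R_1$. We claim that there are an integer $M\ge2$ and a polydisc $\mathbb D\times\Upsilon$ about $P$ with the following property. For every constant covector $\xi$ and every $\nu\in\Upsilon$, the function $t\mapsto\xi(R(t,\nu))$ is identically zero or has fewer than $M$ zeros in $\mathbb D$.

The ring of holomorphic germs is Noetherian. Hence $\partial_t^MR=\sum_{n<M}c_n\partial_t^nR$ near $P$ for some $M$ and holomorphic $c_n$. Each $\xi(R)$ solves this scalar differential equation. If the claim failed, there would be nonzero solutions with $\nu\to0$ and with $M$ zeros tending to $0$. Normalize their initial data at $t=0$ to unit length. A subsequence converges locally uniformly to a nonzero solution. By Hurwitz's theorem, this solution vanishes to order $M$ at $0$, which is impossible.

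*Many poles.* Put $\phi=Wb$. For each pole $\zeta$ of $h$, the hypersurface $H_\zeta=\{\phi_1=\zeta\rho\}$ passes through $P$. Since $b(P)\ne0$, we can use $\phi$ in place of one column of $W$ as coordinates. Then $H_\zeta$ is a graph over all coordinates other than $\phi_1$. So neither $\rho$ nor any $\phi_k-\zeta'\rho$ with $k\ge2$ vanishes identically on it. In particular, the germs $H_\zeta$ are smooth and distinct, and $\Delta$ vanishes identically on only finitely many of them. As $A\phi_1(P)\ne0$, all but at most one are transverse to $A$ at $P$.

Choose $M$ poles outside these exceptions. After shrinking $\Upsilon$, each corresponding $H_\zeta$ contains a graph $t=t_\zeta(\nu)\in\mathbb D$ through $P$. For almost every $\nu$, at each of the $M$ points $t_\zeta(\nu)$ we have $\rho\Delta\ne0$ and $s_1=\zeta$, and no other $s_k$ is a pole. These points are distinct because $s_1$ takes distinct values there.

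*Conclusion.* Fix such a $\nu$, and let $\xi$ annihilate all $\partial_t^nY$ at a regular point $(t_0,\nu)$. The function $\xi(Y)$ is meromorphic on $\mathbb D$ minus the discrete zero set of $\rho$, so it vanishes identically. Hence
$$h(s_1)\xi(R_1)+h'(s_1)\xi(\tilde R_1)$$
is bounded near each $t_\zeta$. Divide by $h'(s_1)$. Both $1/h'$ and $h/h'$ vanish at $\zeta$, so $\xi(\tilde R_1)=0$ at $t_\zeta$. This gives $M$ zeros, and therefore $\xi(\tilde R_1)\equiv0$. Dividing by $h(s_1)$ now gives $\xi(R_1)\equiv0$ in the same way. ∎

**Lemma A.2 (Peeling off layers).** *Let $x_i,x_j$ be linearly independent, and let $\mathcal E$ be the span of $\{\mathrm{ad}_{V_j}^nV_i\}_{n\ge0}$.*

1. *$\mathcal E$ contains the coordinate fields of $W_3,\dots,W_D$ and all $\nabla s^2_k(x_i)$.*
2. *For fixed $x_j$ and almost every $x_i$, it also contains the coordinate fields of $W_2$ and all $\nabla s^1_k(x_i)$.*

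*Proof.* We descend through the layers, starting from $\nabla s^D(x_i)=V_i$. Suppose that $\mathcal E$ contains $\nabla s^{l+1}_q(x_i)$ for every $q$. At the input $x_i$,
$$\nabla s^{l+1}_q=\sum_k\Big(h(s^l_k)\,\partial_{W_{l+1}[q,k]}+h'(s^l_k)\,W_{l+1}[q,k]\,\nabla s^l_k\Big).$$
To complete the step, it suffices to apply Lemma A.1 to this field with $W=W_l$ and $A=V_j$. We construct the point $P$. Set $W_l=0$, and set all entries of the higher layers equal to one small positive number. Then $\delta^l_k(x_j)\ne0$ for all $k$, because $h'(0)\ne0$.

For $l\ge2$, let all rows of $W_{l-1}$ but the first be zero. We arrange that $s^{l-1}_1(x_i)$ is a pole $\zeta$, while $s^{l-1}_1(x_j)$ is neither a zero nor a pole of $h$.

- If $l=2$, we prescribe $u_1\cdot x_i$ and $u_1\cdot x_j$ directly.
- If $l>2$, we choose real lower layers with $a^{l-2}_1(x)=h^{\circ(l-2)}(u_1\cdot x)$. Choose $u_1\cdot x_i$ so that $a^{l-2}_1(x_i)\ne0$, and let the first row of $W_{l-1}$ be $\zeta e_1/a^{l-2}_1(x_i)$. All but countably many values of $u_1\cdot x_j$ then work.

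The field $V_j$ is holomorphic near this point. Take $\rho=1/a^{l-1}_1(x_i)$ and $b=\rho\,a^{l-1}(x_i)$. Then $b(P)=e_1$, and $((AW)b)_k=\delta^l_k(x_j)a^{l-1}_1(x_j)\ne0$ at $P$. This proves part 1.

For $l=1$, write $x_i=b/\rho$ and treat $b,\rho$ as extra coordinates that the fields do not move. At $P$, take $\rho=0$ and $b=x_j$. Then $((AW)b)_k=\delta^1_k(x_j)\|x_j\|^2\ne0$. Lemma A.1 gives the required membership on a set of complex $(\theta,x_i)$ of positive measure, hence for almost every real $(\theta,x_i)$. ∎

### A.2. Proof of Theorem 3.3

Let $\mathcal D$ be the span of the Lie algebra generated by the $V_i$. The differential of a conservation law annihilates $\mathcal D$, so it suffices to compute $\mathcal D$. We use the following fact:
$$(c-c'h)/h'\ \text{ is affine only if }c=c'=0. \tag{3}$$
Indeed, this function vanishes at every pole of $h$.

**Step 1: One neuron.** Let $f=v\,h(u\cdot x)$. Put $s_i=u\cdot x_i$, $\partial_i=x_i\cdot\nabla_u$ and $w=v^2/2$, so that $\partial_w=v^{-1}\partial_v$. Then
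$$V_i=vU_i,\qquad U_i=h'(s_i)\partial_i+h(s_i)\partial_w=h'(s_i)E_i,\qquad E_i=\partial_i+\psi(s_i)\partial_w .$$
Suppose that $K_{ij}\ne0$ for some $i\ne j$. If $x_i,x_j$ are independent, then by (3),
$$[E_i,E_j]=K_{ij}\big(\psi'(s_j)-\psi'(s_i)\big)\partial_w\not\equiv0 .$$
If $x_j=\mu x_i$, then $E_j-\mu E_i=(\psi(\mu s_i)-\mu\psi(s_i))\partial_w$. Suppose that this vanishes identically. The discrete zero set of $\psi$ is then invariant under multiplication by $\mu^{\pm1}$, so $\mu=\pm1$. For $\mu=-1$, the ratio $h(-s)/h(s)$ is constant, and $h'(0)\ne0$ forces $h$ to be odd. Both cases are excluded because $X$ is reduced.

So if the inputs are not pairwise orthogonal, $\mathcal D$ contains $\partial_w$ and hence all directions.

**Step 2: The neurons of a two-layer network decouple.** Let $f=\sum_kv_kh(u_k\cdot x)$. Each iterated bracket $Y$ of the $V_i$ is a sum $\sum_kY^{(k)}$ of copies of one single-neuron field. We claim that every $Y^{(k)}$ lies in $\mathcal D$.

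The annihilator of $\mathcal D$ has a basis of one-forms with coefficients rational in the $v_k$ and meromorphic in the $u_k$. Split such a form by neurons as $\sum_k\alpha_k$. By symmetry, it suffices to show that $\alpha_1(Y^{(1)})=0$ for all $Y$.

Treat the other neurons as constants, and let $\deg$ be the degree of a rational function of $v=v_1$. Call a single-neuron form $\alpha$ *bounded* if $\sup_Y\deg\alpha(Y)<\infty$. The form $\alpha_1$ is bounded, because
$$\alpha_1(Y^{(1)})=-\sum_{k\ge2}\alpha_k(Y^{(k)})$$
and the fields on the right do not involve $v$.

Each $V_i$ raises degrees by at most one. So if $\alpha$ is bounded, then so is its Lie derivative $Y\mapsto V_i(\alpha(Y))-\alpha([V_i,Y])$. By induction on bracket length, it now suffices to show that *every bounded form annihilates every $V_i$*. Each input has a linearly independent partner, and we call such a pair $x_1,x_2$.

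*Case $K_{12}=0$.* Here $[U_1,U_2]=0$ and $[V_1,V_2]=h(s_1)U_2-h(s_2)U_1$. For functions $a,b$,
$$[V_2,aU_1+bU_2]=v(U_2a)U_1+\Big(vU_2b-\frac{ah(s_1)+bh(s_2)}v\Big)U_2 .$$
By induction, in the frame $U_1,U_2$ and for $n\ge1$,
$$\mathrm{ad}_{V_2}^n[V_1,V_2]=-v^n\big(U_2^nh(s_2)\big)U_1+O(v^{n-2}).$$
The coefficient $U_2^nh=(K_{22}h'\frac d{ds})^nh$ has poles, so it is nonzero. Suppose that $\alpha(U_1),\alpha(U_2)$ are not both zero. By symmetry, assume $\deg\alpha(U_1)\ge\deg\alpha(U_2)$. The value of $\alpha$ on the displayed bracket then has degree $n+\deg\alpha(U_1)$, so $\alpha$ is not bounded.

*Case $K_{12}\ne0$.* Let $\mathfrak u$ be the Lie algebra generated by $U_1,U_2$ on the space with coordinates $(s_1,s_2,w)$. Let $\mathfrak u_n$ be the real linear span of its brackets of length at least $n$. By Step 1, there is a point $P$ at which $\mathfrak u$ has rank three.

We first show that $\mathfrak u_2$ has rank three at $P$. Let a covector $\xi$ annihilate $\mathfrak u_2(P)$, and put $c_i=\xi(U_i(P))$. Add a coordinate $t$. The Lie algebra generated by the fields $U_i+c_i\partial_t$ is annihilated by $\xi-dt$ at $(P,0)$, so it has rank exactly three there. Nagano's theorem (1966) states that a Lie algebra of analytic vector fields has an integral manifold through every point. Here that manifold is locally a graph $t=G$, and $U_iG=c_i$.

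The function $\partial_wG$ is annihilated by $U_1,U_2$, hence by $\mathfrak u$, so it equals a constant $c'$. Therefore $\partial_iG=\chi_i(s_i)$, where $\chi_i=(c_i-c'h)/h'$. Equality of mixed derivatives gives $K_{12}\chi_1'(s_1)=K_{12}\chi_2'(s_2)$, so both $\chi_i$ are affine. By (3), $c_1=c_2=0$, and thus $\xi=0$.

It follows that $\mathfrak u=\mathfrak h+\mathfrak u_2$, where $\mathfrak h$ is the subalgebra of fields vanishing at $P$. If $\mathfrak u=\mathfrak h+\mathfrak u_n$, then $\mathfrak u_2=[\mathfrak u,\mathfrak u]\subset\mathfrak h+\mathfrak u_{n+1}$. By induction, every $\mathfrak u_n$ has rank three at $P$.

In the frame $\partial_1,\partial_2,\partial_w$, a bracket of length $n$ in $V_1,V_2$ equals $v^n\hat Y+O(v^{n-2})$, where $\hat Y$ is the same bracket in $U_1,U_2$. Suppose that $\alpha$ is nonzero on this frame, with leading term $v^m\hat\alpha$. There are arbitrarily long brackets with $\hat\alpha(\hat Y)\ne0$. The value of $\alpha$ on the corresponding bracket of $V_1,V_2$ has degree $m+n$, so $\alpha$ is not bounded. This proves the claim.

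**Step 3: Arbitrary depth.** By Lemma A.2(1), $\mathcal D$ contains the coordinate fields of $W_3,\dots,W_D$ and all $\nabla s^2_q(x_i)$. For fixed $q$, the function $s^2_q$ is a two-layer network. By Step 2, $\mathcal D$ contains the single-neuron span in the variables $(u_k,W_2[q,k])$ for every $k,q$. If the inputs are not pairwise orthogonal, Step 1 shows that $\mathcal D$ contains all directions.

If they are orthogonal, $\mathcal D$ contains the fields
$$x_i\cdot\nabla_{u_k}+\psi(u_k\cdot x_i)\,W_2[q,k]^{-1}\,\partial_{W_2[q,k]} .$$
Outside a closed null set, a covector annihilating $\mathcal D$ is therefore determined by its $n_1$ values on the fields $\partial_{W_2[1,k]}$. The $n_1$ independent covectors $dC_k$ annihilate $\mathcal D$, so they span its annihilator. ∎

### A.3. Proof of Proposition 4.2

**The limit map.** Let $\theta^\star=\Phi(\theta_0)$. Under GF, $\dot z=-\Theta z/N$ and $\|\dot\theta\|=O(\|z\|)$. On a small complex ball about $\theta^\star$, the Hermitian part of $\Theta$ is uniformly positive definite. Trajectories starting close enough to $\theta^\star$ therefore stay in the ball and converge at a uniform exponential rate. So $\Phi$ is holomorphic near $\theta^\star$. It is the identity on $\mathcal M$, hence a submersion near $\theta^\star$. Composing with the finite-time flow gives the claims on $\mathcal B$. Since $F$ is constant along GF, $\nabla F\cdot\nabla L=0$.

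**Convergence.** Fix a compact neighborhood $\mathcal K$ of the closure of the GF trajectory, inside the domain of $F$. Fix a ball $\mathcal O\subset\mathcal K$ about $\theta^\star$ on which $\Theta$ is uniformly positive definite. Let $\theta_n$ be the iterates, $g_n$ the mini-batch gradients and $L_n=L(\theta_n)$.

On each interval $[0,T]$, the iterates converge uniformly in probability to GF, by the inequalities of Doob and Gronwall. On $\mathcal K$ we have $\|g_n\|^2=O(L_n)$, and on $\mathcal O$ we have $\|\nabla L\|^2\ge2cL$ for some $c>0$. For small $\eta$ and $\theta_n\in\mathcal O$, it follows that
$$\mathbb E[L_{n+1}\mid\theta_n]\le(1-c\eta)L_n .$$
Sum from $m=\lfloor T/\eta\rfloor$ until the first exit from $\mathcal O$. Conditionally on $\theta_m$,
$$\mathbb E\sum\eta L_n=O(L_m),\qquad\mathbb E\sum\eta\|g_n\|=O(\sqrt{L_m}). \tag{4}$$
The second bound controls the path length, and hence the exit probability. Let $\eta\to0$ and then $T\to\infty$. With probability tending to one, the iterates stay in $\mathcal K$ and converge to a point of $\mathcal M$. Moreover, for every continuous $\varphi=O(L)$,
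$$\eta\sum_{n\ge0}\varphi(\theta_n)\to\int_0^\infty\varphi(\theta(t))\,dt\quad\text{in probability.} \tag{5}$$

**Fluctuations.** Stop the process if it leaves $\mathcal K$. On the event of convergence, Taylor's formula gives
$$\Gamma(\theta_\infty)-F(\theta_0)=-\eta\sum_n\nabla F\cdot g_n+\frac{\eta^2}2\sum_ng_n^\top\nabla^2F\,g_n+O\Big(\eta^3\sum_nL_n\Big).$$
The first sum is a martingale. After division by $\sqrt\eta$, its increments are $O(\sqrt\eta)$, and by (5) its total conditional variance tends to $\kappa\sigma_\Gamma^2$. Its tail is controlled by (4). These conditions imply convergence to $\mathcal N(0,\kappa\sigma_\Gamma^2)$ (Hall and Heyde, 1980, Corollary 3.1).

The sum $\eta\sum g_n^\top\nabla^2F\,g_n$ differs from the sum of its conditional means by a martingale with conditional variance $O(\eta^2\sum L_n)\to0$. By (5), it tends in probability to
$$\int_0^\infty\big(\nabla L^\top\nabla^2F\,\nabla L+\kappa\,\mathrm{tr}(\Lambda\nabla^2F)\big)\,dt .$$
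Subtracting the same expansion for GD, where $\kappa=0$, gives (1). If $F$ is a conservation law, the first sum vanishes and we obtain (2). ∎

### A.4. Proof of Theorem 4.3

**Brackets with one sample.** Let $\mathcal E$ be the span of $\{\mathrm{ad}_{V_1}^nV_i:n\ge0,\ i\le N\}$. For almost every $X$, Lemma A.2 shows that $\mathcal E$ contains the coordinate fields of $W_2,\dots,W_D$ and the fields $x_i\cdot\nabla_{u_k}$ for $i\ge2$. It also contains $[\partial_{W_2[1,m]},V_1]$. Modulo those coordinate fields, this bracket equals
$$\sum_k\frac{\partial\delta^1_k(x_1)}{\partial W_2[1,m]}\;x_1\cdot\nabla_{u_k}.$$
Take $W_1=0$, $W_2=0$ and small equal weights above. There the coefficient matrix is $h'(0)\delta^2_1I$, which is invertible. So it is invertible generically, and $\mathcal E$ contains each $x_1\cdot\nabla_{u_k}$. Since the inputs span $\mathbb R^d$, $\mathcal E$ contains all directions.

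**Brackets with the full gradient.** Choose $p$ of the fields $\mathrm{ad}_{V_1}^nV_i$ whose determinant is nonzero at some point. Replace $\mathrm{ad}_{V_1}$ by $\mathrm{ad}_{\nabla L}$. The new determinant is analytic in $(y,\theta)$. It is not identically zero, because for $y=-tNe_1$ we have $\nabla L/t\to V_1$ with all derivatives as $t\to\infty$. Hence, for almost every $(y,\theta_0)$, the vectors $\mathrm{ad}_{\nabla L}^nV_i(\theta_0)$ span $\mathbb R^p$ and all residuals $z_i(\theta_0)$ are nonzero.

**The covariance.** We finish with the classical linear test for controllability along a trajectory. Suppose that $\xi^\top\Sigma\xi=0$, and put $F=\xi\cdot\Phi$. By (1), $V_iF(\theta(t))=0$ for small $t$. Since $\nabla L\cdot\nabla F\equiv0$,
$$(\mathrm{ad}_{\nabla L}^nV_i)F(\theta_0)=(-1)^n\frac{d^n}{dt^n}\Big|_{t=0}V_iF(\theta(t))=0 .$$
Thus $dF(\theta_0)=0$. As $\Phi$ is a submersion, $\xi$ is normal to $\mathcal M$ at $\Phi(\theta_0)$. Conversely, a normal $\xi$ gives $dF=0$ along the whole trajectory. So the kernel of $\Sigma$ is exactly the normal space. ∎

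### A.5. Proof of Theorem 4.4

Write $\lambda=\lambda_{\max}(\Theta)$, and let $\mathbb F$ be the field of quotients of real-analytic functions on $\mathbb R^p$. Let $\chi$ be the monic square-free part of the characteristic polynomial of $\Theta$ over $\mathbb F$. Outside a closed null set, $\chi$ has simple roots $\lambda_1,\dots,\lambda_r$. These are the distinct eigenvalues of $\Theta$, and they are analytic there.

We use the following observation in both parts. If $\mathcal Z\subset\mathbb R^p$ is a closed null set, then
$$\Phi(\theta_0)\notin\mathcal Z\quad\text{for almost every }y\text{ and almost every }\theta_0\in\mathcal B. \tag{6}$$
Indeed, $(f_1,\dots,f_N)$ is a submersion where $\Theta\succ0$. By Fubini's theorem, $\mathcal Z\cap\mathcal M$ is null in $\mathcal M$ for almost every $y$. Its preimage under the submersion $\Phi$ is then null.

**Part 1.** By (6), we may assume that at the limit $\lambda$ is analytic, $W_2\ne0$, and all $h'(u_1\cdot x_i)\ne0$. For orthogonal inputs, each set $\{h'(u_1\cdot x_i)=0\}$ is invariant under GF. So the trajectory avoids these sets, and $C_1$ is smooth near its closure.

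Here $\mathcal M$ is a curve, and $\nabla C_1$ is nonzero and tangent to it. Hence $S|_{\mathcal M}$ is locally a smooth function of $C_1$. Since $C_1\circ\Phi=C_1$, the function $S\circ\Phi$ is a conservation law, and (2) applies.

**Part 2.** Let $\mathcal I$ be the list $f_1,\dots,f_N$, together with the $C_k$ if the inputs are orthogonal. We first show that
$$d\lambda\notin\mathrm{span}\,d\mathcal I\quad\text{outside a closed null set }\mathcal Z. \tag{7}$$
To do so, we find a point $\bar\theta$ and a direction $e$ annihilated by $d\mathcal I$ such that $\partial_e\Theta(\bar\theta)$ is a definite matrix.

- *The inputs are not orthogonal, or $D\ge3$.* Take $W_1=0$ and all other weights equal to $1$. Since $h(0)=0$, we have $f_i=0$ and $\Theta=\|\delta^1\|^2K\succ0$. Let $e$ rescale $W_D$. This preserves $\mathcal I$, and $\partial_e\Theta=2\Theta$.
- *The inputs are orthogonal, $D=2$ and $n_1\ge2$.* Write $v=W_2$ and $s_{ki}=u_k\cdot x_i$, and choose $\bar s$ with $h'(\bar s)h''(\bar s)\ne0$. Take $s_{1i}=\bar s$ for all $i$ and $v_1=t$. For $k\ge2$, take $u_k=0$ and $v_k=1$. Let the only nonzero components of $e$ be
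$$\dot s_{1i}=1,\qquad\dot v_1=\frac{\psi(\bar s)}t\sum_jK_{jj}^{-1},\qquad\dot s_{2i}=-\frac{t\,h'(\bar s)+h(\bar s)\dot v_1}{h'(0)} .$$
Then $d\mathcal I(e)=0$, using $\psi(0)=0$. Also $\partial_e\Theta=2t^2h'(\bar s)h''(\bar s)K+O(t)$, which is definite for large $t$.

In both cases the differentials $d\mathcal I$ are independent at $\bar\theta$. Indeed, $\Theta\succ0$, and the vectors $\nabla C_k$ are nonzero, mutually orthogonal and orthogonal to the $V_i$.

Let $Z(\theta)$ be the orthogonal projection of $e$ onto the common kernel of $d\mathcal I(\theta)$. Its coefficients lie in $\mathbb F$. Since $Z\lambda_a=-(Z\chi)(\lambda_a)/\chi'(\lambda_a)$, the product $\prod_aZ\lambda_a$ is symmetric in the roots and also lies in $\mathbb F$. Near $\bar\theta$ the matrix $Z\Theta$ is definite, so every factor is nonzero wherever it is defined. The product is therefore a nonzero element of $\mathbb F$, which proves (7). We enlarge $\mathcal Z$ so that, outside it, $\lambda$ is analytic and the differentials $d\mathcal I$ are regular and independent.

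By (6), for almost every $y$ the open set $\mathcal B'=\Phi^{-1}(\mathcal M\setminus\mathcal Z)$ has full measure in $\mathcal B$. The function $F=S\circ\Phi$ is analytic on $\mathcal B'$. Suppose that it is a conservation law on some connected component. That component contains the GF limit $\theta^\star$ of each of its points. By Theorem 3.3 and continuity, $dF(\theta^\star)\in\mathrm{span}\,d\mathcal I$. But $NF=\lambda$ on $\mathcal M$, so $d\lambda-N\,dF\in\mathrm{span}(df_i)$ at $\theta^\star$. This contradicts (7).

Thus on each component some analytic function $V_iF$ is not identically zero. For almost every $\theta_0$, the integrand in (1) is then positive at $t=0$, so $\sigma_S>0$. Proposition 4.2 with $\Gamma=\lambda/N$ completes the proof. ∎
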